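\documentclass{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{The Forward-Reverse Brascamp-Lieb Inequality for Polynomial Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the forward-reverse Brascamp-Lieb inequality from linear maps to real or complex polynomial maps of any degree, for all exponents satisfying the usual scaling condition. The inequality is global. Its hypothesis is weighted at each point by the Gaussian constant of the differential, and the only loss in its conclusion is a B\'ezout number, an explicit product of powers of the degrees. For each common bound on the degrees this number is optimal, provided that the exponents and dimensions admit a finite linear inequality. We also prove an entropic formulation, for compactly supported marginals of finite entropy on whose supports the weight does not vanish. The proof combines the complex Monge-Amp\`ere equation and multi-marginal optimal transport with a count of weighted polynomials. Applications include Brunn-Minkowski and entropy power inequalities for polynomial maps on compact sets where the partial Jacobians do not vanish, in particular a Brunn-Minkowski inequality for complex bilinear products.
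\end{abstract}

\section{Introduction}
The Brascamp-Lieb inequality \cite{BL,Lieb} and Barthe's reverse inequality \cite{Barthe} reduce a large family of problems about integrals and differential entropies to computations with Gaussian functions. Liu, Courtade, Cuff and Verd\'u \cite{LCCV,LCCV2} found a common generalization of the two. We recall it in the form given by Courtade and Liu.

Throughout, $(b_i)_{i=1}^l$ and $(c_j)_{j=1}^m$ are positive exponents, and $(n_i)$, $(m_j)$ are positive integers with
\begin{align}
\sum_i b_in_i=\sum_j c_jm_j.\label{scal}
\end{align}
For linear maps $\mb B_j\colon\prod_i\R^{n_i}\to\R^{m_j}$, $\mb B_jx=\sum_i\mb B_{ji}x_i$, put
\begin{align}
J(\mb B):=\inf\left\{\frac{\prod_i(\det\mb V_i)^{b_i/2}}{\prod_j(\det\mb A_j)^{c_j/2}}\colon\ \mb V_i,\mb A_j\succ0,\quad\sum_jc_j\mb B_j^\top\mb A_j\mb B_j\preceq\bigoplus_ib_i\mb V_i\right\}.\label{defJ}
\end{align}

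\begin{thm}[{\cite{LCCV2}, \cite[Theorem~1.3]{CL}}]\label{lin}
The following hold for nonnegative integrable functions.
\begin{enumerate}
\item If $\prod_ig_i(x_i)^{b_i}\le\prod_jf_j(\mb B_jx)^{c_j}$ for all $x$, then $J(\mb B)\prod_i(\int g_i)^{b_i}\le\prod_j(\int f_j)^{c_j}$.
\item If $\prod_jF_j(\xi_j)^{c_j}\le\prod_iG_i(b_i^{-1}\sum_jc_j\mb B_{ji}^\top\xi_j)^{b_i}$ for all $\xi$, then $J(\mb B)\prod_j(\int F_j)^{c_j}\le\prod_i(\int G_i)^{b_i}$.
\end{enumerate}
In both statements, centered Gaussian functions show that $J(\mb B)$ cannot be increased.
\end{thm}

Statement 1) is the Brascamp-Lieb inequality when $l=1$ and Barthe's inequality when $m=1$. The duality in \cite{LCCV} between such inequalities and entropic ones does not need linear maps. The evaluation of the constant does: the doubling argument of \cite{LCCV} requires the maps to commute with taking sums and differences of two copies of the input. We ask what remains of Theorem~\ref{lin} without linearity.

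The case $l=m=b_1=c_1=1$ suggests an answer. There $J(\mb B)=|\det\mb B|$, and Theorem~\ref{lin} is the linear change of variables. For a polynomial map one uses the Jacobian at each point and pays for the number of preimages, which B\'ezout's theorem bounds by the product of the degrees. We prove that the general case behaves in the same way. If $\phi_j\colon\prod_i\R^{n_i}\to\R^{m_j}$ is a polynomial map of degree at most $d_j\ge1$, then
\begin{align}
\prod_ig_i(x_i)^{b_i}\le J(D\phi(x))\prod_jf_j(\phi_j(x))^{c_j}\ \ \forall x
\quad\Longrightarrow\quad
\prod_i\left(\int g_i\right)^{b_i}\le\prod_j\left(d_j^{m_j}\int f_j\right)^{c_j}.\label{intro}
\end{align}
There is no restriction on the supports or on the coefficients of the maps. The full result, Theorem~\ref{main}, allows weighted degrees and also covers complex polynomial maps, with $m_j$ the complex dimension.

The closest earlier results concern the forward case $l=1$:
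\begin{itemize}
\item Bennett, Bez, Buschenhenke, Cowling and Flock \cite{BBBCF} proved a local inequality for $C^2$ submersions, whose constant tends to the Gaussian constant as the neighbourhood shrinks.
\item Duncan \cite{Duncan}, building on \cite{Guth,Zhang,ZK}, proved a global inequality with the weight in \eqref{intro}, for a class of maps wider than polynomials. Her constant depends only on the degrees, dimensions and exponents, but its best value is not determined.
\item He and Jian \cite{HJ} and Brazitikos and Carbery \cite{BC} proved curved Kakeya-Brascamp-Lieb inequalities using the real Monge-Amp\`ere equation.
\end{itemize}
Our main interest is $l\ge2$, which contains the Pr\'ekopa-Leindler, Barthe and reverse Young inequalities. In entropic terms the difficulty is that only the marginals of the input are given. A coupling has to be constructed, and it must achieve the Gaussian constant although the best Gaussian coupling changes from point to point.

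The proof attaches a space of weighted polynomials to each $f_j$. Pulling these back by the $\phi_j$ and multiplying gives polynomials of controlled degree on the input space. An optimal transport problem then supplies both the coupling and a product weight, and the inequality follows by counting monomials in each input separately. Several ingredients are borrowed. Applying a dual inequality pointwise is modelled on Barthe's proof \cite{Barthe}. The use of Yau's theorem as a substitute for transport maps is familiar in K\"ahler geometry \cite{Gromov,LX}; see also the account in \cite{HJ} of X.~Hu's work on joints. The description of a Monge-Amp\`ere measure on $\R^n$ by volumes of convex sets goes back to Bedford and Taylor \cite{BT}. Peak polynomials and local Bergman kernel bounds are as in \cite{Tian,Berman}, and the use of wave packets follows \cite{Lieb73}.

Section~\ref{s_main} states the inequality, derives its entropic form and proves optimality. Section~\ref{s_special} treats special cases. Section~\ref{s_tens} uses tensorization to reduce the theorem to an estimate with a small loss, which is proved in Sections~\ref{s_poly} and~\ref{s_proof}. Section~\ref{s_epi} gives the entropy power inequality.

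\section{Functional and Entropic Formulations}\label{s_main}
Let $\F$ be $\R$ or $\C$, let $E:=\prod_i\F^{n_i}$, and let $\phi_j\colon E\to\F^{m_j}$ be polynomial maps over $\F$. In integrals, entropies, Jacobians and in \eqref{defJ}, complex spaces are regarded as real ones. Logarithms are natural, and $|\mathcal A|$ denotes Lebesgue measure. For invertible $\mb S_j$ and $\mb T=\bigoplus_i\mb T_i$, a substitution in \eqref{defJ} gives
\begin{align}
J((\mb S_j\mb B_j\mb T)_j)=J(\mb B)\prod_j|\det\mb S_j|^{c_j}\prod_i|\det\mb T_i|^{b_i}.\label{cov}
\end{align}

\begin{defn}
Give the $s$-th coordinate of $\F^{n_i}$ a weight $w_{is}>0$. The \emph{degree} of a monomial is the sum of the weights of its factors, and the degree of a polynomial is the largest degree of its monomials. Ordinary degree corresponds to $w_{is}=1$. If the $r$-th component of $\phi_j$ has degree at most $d_{jr}>0$, the associated \emph{B\'ezout number} is
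\begin{align}
\Delta:=\frac{\prod_j(d_{j1}\cdots d_{jm_j})^{c_j}}{\prod_iW_i^{b_i}},\qquad W_i:=w_{i1}\cdots w_{in_i}.
\end{align}
\end{defn}

\begin{thm}\label{main}
Assume \eqref{scal}. If integrable Borel functions $g_i\colon\F^{n_i}\to[0,\infty)$ and $f_j\colon\F^{m_j}\to[0,\infty)$ satisfy
\begin{align}
\prod_ig_i(x_i)^{b_i}\le J(D\phi(x))\prod_jf_j(\phi_j(x))^{c_j},\quad\forall x\in E,\label{hyp}
\end{align}
then
\begin{align}
\prod_i\left(\int g_i\right)^{b_i}\le\Delta\prod_j\left(\int f_j\right)^{c_j}.\label{concl}
\end{align}
\end{thm}

We shall use multi-marginal Kantorovich duality twice, in the following form.

\begin{lem}[\cite{Kellerer}]\label{kant}
Let $P_i$ be probability measures on compact metric spaces $\mathcal S_i$, and let $U$ be continuous on $\prod_i\mathcal S_i$. There are a coupling $\pi$ of $(P_i)$ and continuous functions $\psi_i$ such that $\sum_i\psi_i(x_i)\ge U(x)$ everywhere, with equality $\pi$-almost everywhere.
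\end{lem}

The next statement follows from Theorem~\ref{main} by a min-max argument of the kind used in \cite{LCCV}. We use the continuity of $J$, proved in Appendix~\ref{a_cont}.

\begin{thm}[Entropic formulation]\label{ent}
Assume \eqref{scal}. Let $P_i$ be distributions on $\F^{n_i}$ with finite differential entropies and compact supports $\mathcal S_i$. Suppose that $J(D\phi)>0$ on $\mathcal S:=\prod_i\mathcal S_i$. Then some coupling $X=(X_1,\dots,X_l)$ of $(P_i)$ satisfies
\begin{align}
\sum_ib_ih(X_i)+\EE[\log J(D\phi(X))]\le\sum_jc_jh(\phi_j(X))+\log\Delta.
\end{align}
\end{thm}
\begin{proof}
Choose closed cubes containing the sets $\phi_j(\mathcal S)$. By the Donsker-Varadhan formula, $h(\phi_j(X))$ is the infimum of $-\EE[\log f_j(\phi_j(X))]$ over positive continuous probability densities $f_j$ on the $j$-th cube. Put $U_f:=-\log J(D\phi)-\sum_jc_j\log f_j\circ\phi_j$. The integral $\int U_f\dd\pi$ is convex in $f$, and is affine and continuous on the weakly compact convex set of couplings. By the min-max theorem,
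\begin{align}
\max_\pi\Big\{\sum_jc_jh(\phi_j(X))-\EE[\log J(D\phi(X))]\Big\}=\inf_f\max_\pi\int U_f\dd\pi.
\end{align}
Apply Lemma~\ref{kant} to $U_f$ and put $g_i:=e^{-\psi_i/b_i}$. After extension by zero, $(g_i)$ and $(f_j)$ satisfy \eqref{hyp}. Hence
\begin{align}
\max_\pi\int U_f\dd\pi=-\sum_ib_i\int\log g_i\dd P_i\ge\sum_ib_i\left(h(X_i)-\log\int g_i\right)\ge\sum_ib_ih(X_i)-\log\Delta,
\end{align}
by the nonnegativity of relative entropy and \eqref{concl}.
\end{proof}

\begin{prop}[Optimality]\label{sharp}
Suppose that $J(\mb B)>0$ for some $\F$-linear $\mb B$, and let $\delta_{is}$ be positive integers. For $w_{is}=1/\delta_{is}$ and $d_{jr}=1$ there is a polynomial map for which $\Delta$ cannot be decreased in Theorem~\ref{main}. In particular, $d^{\sum_jc_jm_j}$ is the best constant for the class of maps of ordinary degree at most $d$.
\end{prop}
\begin{proof}
Let $T_i\colon\F^{n_i}\to\F^{n_i}$ apply to the $s$-th coordinate a polynomial of ordinary degree $\delta_{is}$ with distinct real roots. Every point of a small ball about $0$ has exactly $\prod_s\delta_{is}$ preimages under $T_i$, all of them regular. Put $\phi_j(x):=\sum_i\mb B_{ji}T_i(x_i)$.

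By Theorem~\ref{lin} there are functions satisfying \eqref{hyp} for $\mb B$ with $\prod_i(\int g_i)^{b_i}/\prod_j(\int f_j)^{c_j}$ arbitrarily close to $1$. Truncating the $g_i$ and dilating all the functions, we may assume that the $g_i$ are supported in the small balls; the dilation preserves the ratio by \eqref{scal}. By \eqref{cov}, the functions $|\det DT_i|\,g_i\circ T_i$ and $f_j$ satisfy \eqref{hyp} for $\phi$. The ratio has been multiplied by $\prod_{i,s}\delta_{is}^{b_i}=\Delta$. For the last claim take $\delta_{is}=d$.
\end{proof}

\section{Some Special Cases}\label{s_special}
\subsection{Brunn-Minkowski Inequalities for Polynomial Maps}
Let $\phi\colon\F^n\times\F^n\to\F^n$ be polynomial, and let $\nu$ be the real dimension of $\F^n$. Let $\mathcal A,\mathcal B\subset\F^n$ be compact sets of positive measure, and suppose that
\begin{align}
|\det D_x\phi(x,y)|\ge p(x),\qquad|\det D_y\phi(x,y)|\ge q(y)\qquad\text{on }\mathcal A\times\mathcal B,\label{jac}
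\end{align}
where $p$ and $q$ are positive continuous functions on $\mathcal A$ and $\mathcal B$. Put $M_1:=\int_{\mathcal A}p$ and $M_2:=\int_{\mathcal B}q$.

\begin{cor}\label{bm}
Assume \eqref{jac}.
\begin{enumerate}
\item If $\phi$ has ordinary degree at most $d$, then $d^{n/\nu}|\phi(\mathcal A,\mathcal B)|^{1/\nu}\ge M_1^{1/\nu}+M_2^{1/\nu}$.
\item If $\F=\C$ and $\phi$ is bilinear, then $|\phi(\mathcal A,\mathcal B)|^{1/n}\ge M_1^{1/n}+M_2^{1/n}$.
\end{enumerate}
\end{cor}
\begin{proof}
Take $l=2$, $m=1$, $(b_1,b_2)=(\lambda,1-\lambda)$ and $c_1=1$. The Pr\'ekopa-Leindler inequality says that $J=1$ for the map $\lambda x+(1-\lambda)y$. By \eqref{cov}, on $\mathcal A\times\mathcal B$,
\begin{align}
J(D\phi)=\left(\frac{|\det D_x\phi|}{\lambda^\nu}\right)^{\lambda}\left(\frac{|\det D_y\phi|}{(1-\lambda)^\nu}\right)^{1-\lambda}.\label{JPL}
\end{align}
Give the coordinates of $x$ weight $w_1$ and those of $y$ weight $w_2$, so that $\phi$ has degree at most $1$. Theorem~\ref{main}, with $g_1=\lambda^{-\nu}p1_{\mathcal A}$, $g_2=(1-\lambda)^{-\nu}q1_{\mathcal B}$ and $f_1=1_{\phi(\mathcal A,\mathcal B)}$, gives
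\begin{align}
|\phi(\mathcal A,\mathcal B)|\ge\left(\frac{w_1^nM_1}{\lambda^\nu}\right)^\lambda\left(\frac{w_2^nM_2}{(1-\lambda)^\nu}\right)^{1-\lambda}=\left((w_1^nM_1)^{1/\nu}+(w_2^nM_2)^{1/\nu}\right)^\nu
\end{align}
when $\lambda$ makes the two fractions equal. For 1) take $w_1=w_2=1/d$. For 2) take $w_1+w_2=1$ with $w_i$ proportional to $M_i^{1/n}$.
\end{proof}

B\'ezout's theorem in one variable at a time gives 1) with a maximum in place of the sum. Equality holds in 1) for $\phi(x,y)=T(x)+T(y)$, where $T$ is as in Proposition~\ref{sharp} with all degrees equal to $d$, $p=q=|\det DT|$, and $\mathcal A=\mathcal B$ is the preimage of a small closed ball about $0$. In 2) the product need not be associative or commutative. Already for $n=1$, $\phi(x,y)=xy$ and $p=q=1$, it is asymptotically tight on the annuli $\{1\le|z|\le1+\epsilon\}$.

\subsection{Brunn-Minkowski Inequalities on Groups}
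Two known sharp inequalities are also contained in Theorem~\ref{main}. In exponential coordinates on a graded nilpotent group, each component of the product has the degree of the corresponding coordinate, and both Jacobians are $1$. Thus $\Delta=1$, and we obtain the Brunn-Minkowski inequality with the topological dimension (see \cite{LM} for the Heisenberg group).

On ${\rm GL}_r(\C)\subset\C^n$, $n=r^2$, Haar measure $\mu$ has a multiplicative density $\varrho$, and the two Jacobians of the product $xy$ are $1/\varrho(y)$ and $1/\varrho(x)$. By \eqref{JPL}, hypothesis \eqref{hyp} holds for $g_1=\lambda^{-\nu}\varrho1_{\mathcal A}$, $g_2=(1-\lambda)^{-\nu}\varrho1_{\mathcal B}$ and $f_1=\varrho1_{\mathcal{AB}}$. The proof of 2) then gives $\mu(\mathcal{AB})^{1/n}\ge\mu(\mathcal A)^{1/n}+\mu(\mathcal B)^{1/n}$, the inequality of Jing, Tran and Zhang \cite{JTZ} for this group. Here the B\'ezout number accounts exactly for the dimensions lost to the unitary subgroup.

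\section{Continuity and Tensorization}\label{s_tens}
For two linear data with the same exponents, let $\mb B\oplus\mb B'$ be the datum with inputs $(x_i,x_i')$ and outputs $(\mb B_jx,\mb B_j'x')$.

\begin{lem}\label{Jprop}
The function $J$ is continuous, and $J(\mb B\oplus\mb B')\ge J(\mb B)J(\mb B')$.
\end{lem}
\begin{proof}
Continuity is proved in Appendix~\ref{a_cont}. If $(\mb V_i),(\mb A_j)$ are admissible in \eqref{defJ} for $\mb B\oplus\mb B'$, then $g_i(u)=e^{-u^\top\mb V_iu}$ and $f_j(u)=e^{-u^\top\mb A_ju}$ satisfy the hypothesis of Theorem~\ref{lin}.1 for that datum. Apply Theorem~\ref{lin}.1 in $x$ for fixed $x'$, and then in $x'$. The result is $J(\mb B)J(\mb B')\le\prod_j(\int f_j)^{c_j}/\prod_i(\int g_i)^{b_i}$, and the right side is the ratio in \eqref{defJ}.
\end{proof}

Tensorization lets us tolerate a loss of the size of the error in Stirling's formula.

\begin{prop}\label{block}
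Suppose that the components of each $\phi_j$ are divided into blocks of size $N$, and that $d_{jr}$ is constant on each block. In Theorem~\ref{main}, suppose also that the $f_j$ are continuous and the $g_i$ have compact support. Then \eqref{concl} holds with $\Delta$ replaced by
\begin{align}
\Gamma:=\Delta\left(\frac{N!\,e^N}{N^N}\right)^{a/N},\qquad a:=\sum_jc_jm_j.
\end{align}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main} from Proposition~\ref{block}]
We may assume $\int g_i>0$ for all $i$. By Lusin's theorem, we may restrict $g_i$ to a compact set $\mathcal S_i$ on which it is positive and continuous, with an arbitrarily small change of its integral. By the Vitali-Carath\'eodory theorem there are lower semicontinuous $\bar f_j>f_j$ with $\int\bar f_j$ arbitrarily close to $\int f_j$. Write $\bar f_j$ as an increasing limit of nonnegative continuous functions $f_{j,t}$. The sets of $x\in\prod_i\mathcal S_i$ where \eqref{hyp} holds strictly for $(f_{j,t})_j$ are relatively open by Lemma~\ref{Jprop}. They increase with $t$ and cover $\prod_i\mathcal S_i$, so one of them is the whole product. We may therefore assume that the $f_j$ are continuous and the $g_i$ have compact support.

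Now apply $\phi$ separately to $N$ copies of the input. By Lemma~\ref{Jprop}, the functions $g_i^{\otimes N}$ and $f_j^{\otimes N}$ satisfy \eqref{hyp} for this map. Its B\'ezout number is $\Delta^N$, and the $N$ copies of each component form a block. Since $N!\,e^N/N^N\le e\sqrt N$, Proposition~\ref{block} gives
\begin{align}
\prod_i\left(\int g_i\right)^{Nb_i}\le\Delta^N(e\sqrt N)^{\sum_jc_jm_j}\prod_j\left(\int f_j\right)^{Nc_j}.
\end{align}
Take $N$-th roots and let $N\to\infty$.
\end{proof}

\section{Weighted Polynomials Associated with a Density}\label{s_poly}
Write points of $\C^M$ in blocks, $z=(z_\tau)$, and fix $\beta_\tau>0$. We call $v\colon\C^M\to\R$ a \emph{potential} if it is plurisubharmonic and locally Lipschitz, and
\begin{align}
v(z)\le\sum_\tau\beta_\tau\log^+|z_\tau|+O(1).
\end{align}
Let $\cH v:=(\partial^2v/\partial z_r\partial\bar z_s)$ be the complex Hessian. The determinant of a Hermitian matrix is always the complex determinant. The letters $C,c,c'$ denote positive constants that may change from line to line.

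\begin{lem}\label{pot}
Suppose that all blocks have size $N$, and put $\Lambda:=\prod_\tau(\beta_\tau^N/N!)$. Let $f\ge0$ be continuous on $\F^M$ with $\int f<1$, and let $\mathcal K\subset\F^M$ be compact. There is a potential $v$ with the following properties.
\begin{enumerate}
\item If $\F=\C$, then $v$ is smooth, $\cH v\succ0$, and $\det\cH v\ge(\pi/2)^M\Lambda f$ on $\mathcal K$.
\item If $\F=\R$, then $v(y+\ii t)$ is smooth in $y$, and its $y$-derivatives are locally bounded on $\C^M$. For some $C$ and every $y\in\mathcal K$, the compact convex set
\begin{align}
L(y):=\{\xi\in\R^M\colon v(y+\ii t)\ge v(y)+\xi\cdot t-C|t|^2\text{ for all }|t|\le1\}
\end{align}
has volume at least $(2\pi)^M\Lambda f(y)$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $u_0:=\sum_\tau\frac{\beta_\tau}2\log(1+|z_\tau|^2)$ defines a K\"ahler form on a product of copies of $\C\mathbb P^N$, and $\int\det\cH u_0=(\pi/2)^M\Lambda$. Yau's theorem \cite{Yau} says that on a compact connected K\"ahler manifold, every smooth positive volume form of the correct total mass is the volume form of a K\"ahler form in the given class.

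Let $\mu\ge0$ be smooth and compactly supported on $\C^M$, with $\int\mu<1$. Apply Yau's theorem to $(\pi/2)^M\Lambda\mu+(1-\int\mu)\det\cH u_0$. We obtain a smooth $u$ on $\C^M$ with
\begin{align}
u-u_0\text{ bounded},\qquad\cH u\succ0,\qquad\det\cH u\ge(\pi/2)^M\Lambda\mu.\label{yau}
\end{align}
Choosing $\mu\ge f$ on $\mathcal K$ proves 1). For 2) we let $\mu$ concentrate on $\R^M$ and smooth in the real directions; this is done in Appendix~\ref{a_real}.
\end{proof}

The next lemma turns a local lower bound on a potential into a polynomial.

\begin{lem}\label{peak}
Let $v$ be a potential, $\mathcal K\subset\C^M$ compact, $y\in\C^M$, and $s,c>0$. Suppose that a polynomial $\theta$ satisfies
\begin{align}
v(z)-\re\theta(z)\ge c|z-y|^2\quad\text{for }|z-y|\le4s.\label{touch}
\end{align}
Then for every real $k\ge1/s$ there is a polynomial $Q$, of ordinary degree at most $k\beta_\tau+2$ in each block $z_\tau$, such that
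\begin{align}
e^{-kv}\left|Q-1_{\{|z-y|\le2s\}}e^{k\theta}\right|\le Ce^{-c'k}\quad\text{on }\mathcal K.\label{peakest}
\end{align}
The constants $C,c'$ do not depend on $k$ or $\theta$.
\end{lem}
\begin{proof}
Let $0\le\chi\le1$ be smooth, equal to $1$ for $|z-y|\le3s$ and to $0$ for $|z-y|\ge4s$. H\"ormander's theorem \cite[Theorem~4.4.2]{Hormander}, for the plurisubharmonic weight $2kv$, gives $\omega$ with $\bar\partial\omega=e^{k\theta}\bar\partial\chi$ and
\begin{align}
\int|\omega|^2e^{-2kv}(1+|z|^2)^{-2}\le\int|\bar\partial\chi|^2e^{2k(\re\theta-v)}\le Ce^{-18cs^2k}.\label{horm}
\end{align}
The function $Q:=\chi e^{k\theta}-\omega$ is entire. The mean value inequality on unit balls gives $|Q(z)|\le C_k(1+|z|^2)\prod_\tau(1+|z_\tau|)^{k\beta_\tau}$, so $Q$ is a polynomial of the stated degrees.

For $z\in\mathcal K$ use the mean value inequality on the ball of radius $1/k$ about $z$, where $kv$ varies by $O(1)$. If $|z-y|\le2s$, apply it to $\omega$, which is holomorphic on that ball. Otherwise apply it to $Q$, noting that $\chi|e^{k\theta}|e^{-kv}\le e^{-cs^2k}$ on the ball. In both cases \eqref{horm} gives \eqref{peakest}, since the factor $k^M$ is absorbed by the exponential.
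\end{proof}

\section{Proof of Proposition~\ref{block}}\label{s_proof}
Multiplying all exponents by a common factor raises $J$ and $\Gamma$ to that power, so we may assume $\sum_ib_i=1$. By homogeneity it suffices to prove $\prod_i(\int g_i)^{b_i}\le\Gamma$ when $\int f_j<1$ and $\int g_i>0$. Put $p_i:=g_i/\int g_i$. Let $\Omega_i$ be a closed cube containing the support of $g_i$, and put $\Omega:=\prod_i\Omega_i$ and $n:=\sum_in_i$.

\subsection{The Coupling}
Let $d_{j\tau}$ be the degree bound on the block $\tau$ of $\phi_j$. Apply Lemma~\ref{pot} to $f_j$, with $\mathcal K=\phi_j(\Omega)$ and $\beta_{j\tau}:=N/d_{j\tau}$. This gives potentials $v_j$ and constants $\Lambda_j$ with
\begin{align}
\sum_{j,\tau}c_jd_{j\tau}\beta_{j\tau}=a,\qquad e^{-a}\prod_iW_i^{b_i}\prod_j\Lambda_j^{c_j}=\Gamma^{-1}.\label{const}
\end{align}
In the complex case we use one auxiliary output: fix $\epsilon>0$ and set $\phi_0(x):=x$, $v_0(x):=\frac12\log(1+|x|^2)$ (one block, $\beta=1$) and $c_0:=\epsilon/\max_{i,s}w_{is}$. In the real case there is no such output, and $\epsilon:=0$. A prime on a sum or product means that $j=0$ is included when $\F=\C$.

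Apply Lemma~\ref{kant} to the densities $p_i$ on $\Omega_i$ and the smooth function
\begin{align}
U:={\sum_j}'c_j\,v_j\circ\phi_j.
\end{align}
We obtain a coupling $\pi$ and $\psi(x)=\sum_i\psi_i(x_i)\ge U(x)$. Replace each $\psi_i$ in turn by the maximum of $U-\sum_{i'\ne i}\psi_{i'}$ over the other variables. This preserves $\psi\ge U$ and does not increase $\psi$, so $\psi=U$ still holds $\pi$-a.e. Each $\psi_i$ is now Lipschitz and semiconvex. By Alexandrov's theorem it has a second-order Taylor expansion at almost every point.

Call $x$ \emph{good} if it is interior to $\Omega$, $\psi(x)=U(x)$, and for every $i$ we have $p_i(x_i)>0$ and $\psi_i$ has such an expansion at $x_i$. Since the marginals have densities, $\pi$-a.e.\ point is good. We shall construct probability densities $\rho_{i,k}$ on $\F^{n_i}$ such that at every good point
\begin{align}
\liminf_{k\to\infty}\prod_i\rho_{i,k}(x_i)^{b_i}\ge e^{-\epsilon}\,\Gamma^{-1}J(D\phi(x))\prod_jf_j(\phi_j(x))^{c_j}.\label{claim}
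\end{align}
This will finish the proof. Indeed, by \eqref{hyp}, \eqref{claim}, Fatou's lemma and H\"older's inequality,
\begin{align}
e^{-\epsilon}\,\Gamma^{-1}\prod_i\left(\int g_i\right)^{b_i}\le\liminf_{k\to\infty}\int\prod_i\left(\frac{\rho_{i,k}(x_i)}{p_i(x_i)}\right)^{b_i}\dd\pi\le1,
\end{align}
and $\epsilon$ is zero or arbitrarily small.

\subsection{Sharing the Degree among the Inputs}
For a multi-index $\alpha$ on $\F^{n_i}$ put $|\alpha|:=\sum_sw_{is}\alpha_s$. Orthonormalize the functions $x_i^\alpha e^{-k\psi_i}$ in the complex space $L^2(\Omega_i)$, in order of nondecreasing $|\alpha|$. Call the resulting functions $u_{i,\alpha}$, and extend them by zero. The partition function of the degrees is
\begin{align}
Z_{i,k}:=\sum_\alpha e^{-|\alpha|/(b_ik)}=\prod_s\left(1-e^{-w_{is}/(b_ik)}\right)^{-1}=(1+o(1))\frac{(b_ik)^{n_i}}{W_i}.\label{Z}
\end{align}

Let $\mathcal V_T$ be the space of functions $Pe^{-k\psi}$ on $\Omega$, where $P$ has complex coefficients and degree at most $T$. Since $\psi$ is a sum, $\mathcal V_T$ lies in the span of the orthonormal products $\bigotimes_iu_{i,\alpha_i}$ with $\sum_i|\alpha_i|\le T$. Given linear functionals $\ell_i$ on the span of $(u_{i,\alpha})_\alpha$, put $\ell:=\bigotimes_i\ell_i$ and
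\begin{align}
S_i(t):=\sum_\alpha e^{-t|\alpha|/k}|\ell_i(u_{i,\alpha})|^2.
\end{align}
If all $S_i(0)$ are finite, the Cauchy-Schwarz and H\"older inequalities give, for nonzero $F\in\mathcal V_T$,
\begin{align}
e^{-T/k}\frac{|\ell(F)|^2}{\|F\|_2^2}\le\prod_iS_i(1)\le\prod_iS_i(1/b_i)^{b_i}S_i(0)^{1-b_i}.\label{share}
\end{align}

Fix a good point $x$ and put $y_j:=\phi_j(x)$. In each of the two cases below we choose polynomials $\theta_j$ satisfying \eqref{touch} for $v_j$ at $y_j$, with $\theta_j(y_j)=v_j(y_j)$. Let $Q_j$ be given by Lemma~\ref{peak} with $c_jk$ in place of $k$ and $\mathcal K=\phi_j(\Omega)$. Define
\begin{align}
\Psi_k:=e^{-k\psi}{\prod_j}'Q_j\circ\phi_j=e^{-k(\psi-U)}{\prod_j}'\left(Q_je^{-c_jkv_j}\right)\circ\phi_j.\label{Psi}
\end{align}
By \eqref{const}, $\Psi_k\in\mathcal V_T$ with $T=(a+\epsilon)k+O(1)$. By \eqref{touch}, \eqref{peakest} and $\psi\ge U$, each factor on the right of \eqref{Psi} has modulus at most $1+o(1)$ on $\Omega$.

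\subsection{The Real Case}
Put $\sigma:=k^{-2/3}$, and fix smooth $\chi_i$ supported in the unit ball of $\R^{n_i}$ with $\|\chi_i\|_2=1$. For $z,\eta\in\R^{n_i}$ define
\begin{align}
\gamma_{i,z,\eta}(z+h):=\sigma^{-n_i/2}\chi_i(h/\sigma)e^{-\ii kb_i\eta\cdot h},\qquad
G_i(z,\eta):=\sum_\alpha e^{-|\alpha|/(b_ik)}|\langle u_{i,\alpha},\gamma_{i,z,\eta}\rangle|^2.
\end{align}
By Plancherel's theorem, $\iint|\langle u_{i,\alpha},\gamma_{i,z,\eta}\rangle|^2\dd z\dd\eta=(2\pi/(b_ik))^{n_i}$. Thus
\begin{align}
\rho_{i,k}(z):=\frac{(b_ik)^{n_i}}{(2\pi)^{n_i}Z_{i,k}}\int G_i(z,\eta)\dd\eta\label{rhoR}
\end{align}
is a probability density. It does not depend on the good point $x$.

\emph{Choice of $\theta_j$.} Let $L_j'$ be a compact subset of the interior of the set $L(y_j)$ of Lemma~\ref{pot}. All estimates below are uniform in $\xi_j\in L_j'$. Drop the index $j$ for a moment, and let $\nabla$ be the gradient in the real directions.

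For $|t|\le1$, the function $h\mapsto v(y+h+\ii t)-v(y+h)$ is $O(|t|)$ on the unit ball and has bounded second derivatives. Its gradient at $0$ is therefore $O(|t|^{1/2})$. Let $\kappa>0$ be the distance from $L'$ to the complement of $L(y)$. Taylor's formula in $h$ gives, for $|h|,|t|\le1$,
\begin{align}
v(y+h+\ii t)&\ge v(y)+\nabla v(y)\cdot h+\xi\cdot t+\kappa|t|-C(|t|^2+|t|^{1/2}|h|+|h|^2)\nonumber\\
&\ge v(y)+\nabla v(y)\cdot h+\xi\cdot t+\tfrac\kappa2|t|-C_1(|t|^2+|h|^2).
\end{align}
Define
\begin{align}
\theta(z):=v(y)+(\nabla v(y)-\ii\xi)\cdot(z-y)-(C_1+1)\sum_r(z_r-y_r)^2,
\end{align}
where the dot product is bilinear. At $z=y+h+\ii t$ we have $v-\re\theta\ge|h|^2+\frac\kappa2|t|-(2C_1+1)|t|^2$. So \eqref{touch} holds with $c=1$ and a small $s$. For real $h$,
\begin{align}
\theta(y+h)-v(y+h)=-\ii\xi\cdot h+O(|h|^2).\label{phase}
\end{align}

\emph{Wave packets have small degree.} Put $\mb B:=D\phi(x)$ and $\eta_i:=b_i^{-1}\sum_jc_j\mb B_{ji}^\top\xi_j$. Since $x$ is good, $(\psi-U)(x+h)=O(|h|^2)$. As $k\sigma^2\to0$, it follows from \eqref{peakest}, \eqref{Psi} and \eqref{phase} that
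\begin{align}
\Psi_k(x+h)=\prod_ie^{-\ii kb_i\eta_i\cdot h_i}+o(1)\quad\text{when all }|h_i|\le\sigma.\label{wave}
\end{align}
Jackson's theorem (see \cite{BBL}) approximates a smooth function on a box by polynomials of ordinary degree $d$, with uniform error at most $C_sd^{-s}$ times its $C^s$ norm. Take $d=\lceil k^{5/6}\rceil$ and $s$ large. We obtain polynomials $R_k$ of degree $o(k)$ such that, for $x+h\in\Omega$,
\begin{align}
R_k(x+h)-\prod_i\sigma^{-n_i/2}\chi_i(h_i/\sigma)=O(\sigma^{-n/2}k^{-s/6})=o(1).
\end{align}
Since $\Psi_k$ is bounded, \eqref{wave} shows that $F:=R_k\Psi_k$ is within $o(1)$ in $L^2$ of the unit vector $\bigotimes_i\gamma_{i,x_i,\eta_i}$. Moreover $F\in\mathcal V_T$ with $T=(a+o(1))k$.

Use \eqref{share} with $\ell_i=\langle\cdot,\gamma_{i,x_i,\eta_i}\rangle$. Bessel's inequality gives $S_i(0)\le1$, and so
\begin{align}
\prod_iG_i\Big(x_i,\ b_i^{-1}\sum_jc_j\mb B_{ji}^\top\xi_j\Big)^{b_i}\ge(e^{-a}-o(1))\prod_j1_{L_j'}(\xi_j)\quad\text{for all }\xi.
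\end{align}
Up to the constant factor, this is the hypothesis of Theorem~\ref{lin}.2. Hence
\begin{align}
\liminf_{k\to\infty}\prod_i\left(\int G_i(x_i,\eta)\dd\eta\right)^{b_i}\ge e^{-a}J(\mb B)\prod_j|L_j'|^{c_j}.
\end{align}
Let $L_j'$ exhaust the interior of $L(y_j)$, whose volume is at least $(2\pi)^{m_j}\Lambda_jf_j(y_j)$. In \eqref{rhoR} the powers of $2\pi$ cancel by \eqref{scal}. Then \eqref{Z} and \eqref{const} give \eqref{claim}.

\subsection{The Complex Case}
Here we use the probability densities
\begin{align}
\rho_{i,k}(z):=Z_{i,k}^{-1}\sum_\alpha e^{-|\alpha|/(b_ik)}|u_{i,\alpha}(z)|^2,
\end{align}
and $\ell_i$ is evaluation at $x_i$. Write the Taylor expansion of $\psi_i$ as
\begin{align}
\psi_i(x_i+h_i)=\re\vartheta_i(h_i)+H_i(h_i)+o(|h_i|^2),\label{taylor}
\end{align}
with $\vartheta_i$ a holomorphic polynomial and $H_i$ a Hermitian form. Put $H:=\bigoplus_iH_i$. In the same way write $v_j=\re\theta_j+A_j(z-y_j)+o(|z-y_j|^2)$, where $\theta_j(y_j)=v_j(y_j)$ and $A_j$ is the form of $\cH v_j(y_j)\succ0$. These $\theta_j$ satisfy \eqref{touch}.

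The function $\psi-U$ has a minimum at $x$. Averaging its second-order term over $h$ and $\ii h$, and dropping the term $j=0$, gives
\begin{align}
H(h)\ge\sum_jc_jA_j(D\phi_j(x)h).\label{levi}
\end{align}
The factor $j=0$ in \eqref{Psi} shows that $|\Psi_k(x+h)|\le Ce^{-ck|h|^2}$ on the bounded set $\Omega$. Also $\psi$ and $\re\sum_j'c_j\theta_j\circ\phi_j$ agree to first order at $x$. Hence, for some holomorphic quadratic form $q$,
\begin{align}
|\Psi_k(x+h/\sqrt k)|\to|e^{q(h)}|e^{-H(h)}\quad\text{for every }h.
\end{align}
It follows by homogeneity that $\re q-H\le-c|h|^2$. Replacing $h$ by $\ii h$ changes the sign of $q$, so
\begin{align}
t\re q(h)-H(h)\le-c|h|^2\quad\text{for }|t|\le1.\label{gap}
\end{align}
In particular $H\succ0$. Put $\kappa_i:=(\int e^{-2H_i})^{-1}=(2/\pi)^{n_i}\det H_i$.

\emph{Upper bound on $S_i(0)$.} Let $P$ be a polynomial and $R>0$. Average $|P(x_i+h)e^{-k\vartheta_i(h)}|^2$ over the circles $\{e^{\ii t}h\}$, on which $H_i$ is constant. By \eqref{taylor},
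\begin{align}
|P(x_i)|^2e^{-2k\psi_i(x_i)}\int_{|h|\le R/\sqrt k}e^{-2kH_i(h)}\dd h\le(1+o(1))\|Pe^{-k\psi_i}\|_2^2,
\end{align}
uniformly in $P$. Since $S_i(0)$ is the squared norm of $\ell_i$ and $R$ is arbitrary, $\limsup_kk^{-n_i}S_i(0)\le\kappa_i$.

\emph{Choice of $F$.} For a fixed nonzero polynomial $P$ on $E$, put $F(x+h):=P(\sqrt kh)\Psi_k(x+h)$. Then $F\in\mathcal V_T$ with $T=(a+\epsilon)k+O(1)$. By dominated convergence,
\begin{align}
k^{-n}\frac{|F(x)|^2}{\|F\|_2^2}\to\frac{|P(0)|^2}{\int|Pe^q|^2e^{-2H}}.\label{ratio}
\end{align}
Consider the Hilbert space of entire functions that are square integrable against $e^{-2H}$. For $0\le t\le1$ let $\mathcal C_t$ be the closure of the polynomial multiples of $e^{tq}$. Suppose that $|t-t'|$ is so small that $|t-t'||q(h)|\le c|h|^2/2$. Expanding $e^{(t'-t)q}$ in its power series and using \eqref{gap} for domination gives $\mathcal C_{t'}\subseteq\mathcal C_t$. After finitely many steps, $1\in\mathcal C_0\subseteq\mathcal C_1$. Evaluation at $0$ is continuous, so the limit in \eqref{ratio} can be made arbitrarily close to $(\int e^{-2H})^{-1}=\prod_i\kappa_i$.

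Inserting these two estimates in \eqref{share} gives
\begin{align}
\liminf_{k\to\infty}\prod_i\left(k^{-n_i}S_i(1/b_i)\right)^{b_i}\ge e^{-a-\epsilon}\prod_i\kappa_i^{b_i}.
\end{align}
Since $\rho_{i,k}(x_i)=S_i(1/b_i)/Z_{i,k}$, we conclude from \eqref{Z} that
\begin{align}
\liminf_{k\to\infty}\prod_i\rho_{i,k}(x_i)^{b_i}\ge e^{-a-\epsilon}\prod_i\left(W_i(2/\pi)^{n_i}\det(H_i/b_i)\right)^{b_i}.
\end{align}
By \eqref{levi}, the real quadratic forms $H_i/b_i$ and $A_j$ are admissible in \eqref{defJ}. Their real determinants are the squares of the complex ones. Therefore, by Lemma~\ref{pot},
\begin{align}
\prod_i\det(H_i/b_i)^{b_i}\ge J(D\phi(x))\prod_j\left((\pi/2)^{m_j}\Lambda_jf_j(y_j)\right)^{c_j}.
\end{align}
Now \eqref{scal} and \eqref{const} give \eqref{claim}. This proves Proposition~\ref{block}, and with it Theorem~\ref{main}.\qed

\section{An Entropy Power Inequality for Polynomial Maps}\label{s_epi}
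Aras and Courtade \cite{AC} interpolated between the entropy power and Brunn-Minkowski inequalities by limiting the mutual information of the summands. Theorem~\ref{ent} gives a version of their inequality for polynomial maps.

\begin{cor}
Let $\phi\colon\R^n\times\R^n\to\R^n$ have ordinary degree at most $d$. Let $X$ and $Y$ have finite differential entropies and compact supports $\mathcal A$ and $\mathcal B$ satisfying \eqref{jac}. Put
\begin{align}
N_1:=e^{\frac2n(h(X)+\EE[\log p(X)])},\qquad N_2:=e^{\frac2n(h(Y)+\EE[\log q(Y)])}.
\end{align}
For every $\zeta\in[0,\infty)$ there is a coupling with $I(X;Y)\le\zeta$ and
\begin{align}
d^2e^{\frac2nh(\phi(X,Y))}\ge N_1+N_2+2\sqrt{(1-e^{-2\zeta/n})N_1N_2}.
\end{align}
In particular, $d^2e^{\frac2nh(\phi(X,Y))}\ge N_1+N_2$ when $X$ and $Y$ are independent.
\end{cor}
\begin{proof}
For $t>0$ and $u\in\R^2$ define
\begin{align}
F_t(u):=\max_{0\le\rho<1}\left\{\tfrac12\log\left(e^{u_1}+e^{u_2}+2\rho e^{(u_1+u_2)/2}\right)+\tfrac t2\log(1-\rho^2)\right\}.
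\end{align}
This function is convex and nondecreasing, and $F_t(u_1+s,u_2+s)=F_t(u)+s/2$. At $u^\star:=(\log N_1,\log N_2)$ it therefore has a subgradient $\frac12(\lambda,1-\lambda)$ with $\lambda\in[0,1]$. Take $(b_1,b_2)=(\lambda+t,1-\lambda+t)$ and $(c_1,c_2)=(1,t)$. Let $J_0$ be the constant \eqref{defJ} of the maps $x+y$ and $(x,y)$ on $\R\times\R$.

Given admissible $(\mb V_i),(\mb A_j)$ for $J_0$, put $u_i:=-\log\mb V_i$, and let $\mb K\succ0$ have diagonal $(e^{u_1},e^{u_2})$. Taking the trace of the constraint against $\mb K$ gives $\sum_jc_j\Tr(\mb A_j\mb B_j\mb K\mb B_j^\top)\le1+2t$. Since $\log s\le s-1$, we get $\sum_jc_j\log\det(\mb A_j\mb B_j\mb K\mb B_j^\top)\le0$. Optimizing over $\mb K$ yields
\begin{align}
\log J_0\ge\inf_u\left\{F_t(u)-\tfrac12(\lambda u_1+(1-\lambda)u_2)\right\}=F_t(u^\star)-\tfrac12(\lambda u_1^\star+(1-\lambda)u_2^\star).
\end{align}

For the pair of maps $\phi$ and $(x,y)$ we have $\Delta=d^n$. By Lemma~\ref{Jprop} and \eqref{cov}, the weight is at least $J_0^np(x)^\lambda q(y)^{1-\lambda}$. Theorem~\ref{ent} now gives
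\begin{align}
\sup_\pi\{h(\phi(X,Y))-tI(X;Y)\}\ge nF_t(u^\star)-n\log d.\label{pen}
\end{align}
On the compact set of couplings, $h(\phi(X,Y))$ is concave and upper semicontinuous, while $I(X;Y)$ is convex and lower semicontinuous. Hence $\Phi(\zeta):=\max\{h(\phi(X,Y))\colon I(X;Y)\le\zeta\}$ is concave, nondecreasing and upper semicontinuous. By Fenchel duality and \eqref{pen}, $\Phi(\zeta)\ge\inf_{t>0}\{t\zeta+nF_t(u^\star)\}-n\log d$. Choose $\rho=\sqrt{1-e^{-2\zeta/n}}$ in the definition of $F_t$.
\end{proof}

\section{Discussion}
Gaussian functions do not appear as test functions in Theorem~\ref{main}. They enter through the linearization at each point of the optimal coupling, while the global behaviour of the maps enters only through the number of monomials of a given degree. The proof uses Theorem~\ref{lin}, so it is not an independent proof of the linear case.

Proposition~\ref{sharp} shows that $\Delta$ is optimal for the classes of maps described there. It need not be optimal for an individual map, or for every list of unequal degrees $(d_{jr})$. We have not characterized the cases of equality; the example of ${\rm GL}_r(\C)$ suggests that this is a richer question than for linear maps. Rational maps are not covered, because clearing denominators raises the degrees too much in the tensor power argument.

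\appendices
\section{Continuity of $J$}\label{a_cont}
For $l=1$ this is due to \cite{BBCF}. We use the reduction to diagonal matrices that is standard in geometric invariant theory.

Let $\mb M$ be the real block matrix $(\sqrt{c_j/b_i}\,\mb B_{ji})$. Writing $\mb A_j=\mb S_j^\top\mb S_j$ and $\mb V_i=\mb T_i^\top\mb T_i$, the constraint in \eqref{defJ} becomes $\|\mb{SMT}^{-1}\|\le1$ in operator norm, where $\mb S=\bigoplus_j\mb S_j$ and $\mb T=\bigoplus_i\mb T_i$. Rescaling $\mb T$ shows that $J(\mb B)$ is a fixed positive power of
\begin{align}
\gamma(\mb M):=\inf\Big\{\|\mb{SMT}^{-1}\|\colon\prod_j|\det\mb S_j|^{c_j}=\prod_i|\det\mb T_i|^{b_i}\ne0\Big\}.
\end{align}
As an infimum of continuous functions, $\gamma$ is upper semicontinuous.

For lower semicontinuity, let $\mb M_k\to\mb M$ and $\gamma(\mb M_k)\to\gamma_0$. Take blockwise singular value decompositions of nearly optimal $\mb S$ and $\mb T$. The orthogonal factors converge along a subsequence and do not affect $\gamma$. Absorbing them, we may assume that the matrices with entries
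\begin{align}
e^{s^k_p-t^k_q}\mb M_k(p,q)
\end{align}
converge to some $\mb M'$ of norm $\gamma_0$. Here $(s^k,t^k)$ lies in the linear space $\mathcal L$ defined by the determinant condition. Passing to a subsequence, each $s^k_p-t^k_q$ tends to a finite limit, to $+\infty$, or to $-\infty$. Call the corresponding sets of pairs $I_0$, $I_+$ and $I_-$. Then $\mb M$ vanishes on $I_+$.

Consider the linear map $(s,t)\mapsto(s_p-t_q)_{(p,q)\in I_0}$ on $\mathcal L$. Using a linear right inverse on its image, write $(s^k,t^k)$ as a sequence converging to some $(\bar s,\bar t)\in\mathcal L$ plus an element of the kernel. For one large $k$, this element $(s,t)$ has $s_p-t_q$ zero on $I_0$, positive on $I_+$ and negative on $I_-$.

Rescale $\mb M$ by $(\bar s,\bar t)+r(s,t)$ and let $r\to\infty$. The limit agrees with $\mb M'$ on $I_0=\{(p,q)\colon s_p=t_q\}$ and vanishes elsewhere. It is a direct sum of submatrices of $\mb M'$ with disjoint rows and columns, so its norm is at most $\gamma_0$. Hence $\gamma(\mb M)\le\gamma_0$.\qed

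\section{Proof of the Real Case of Lemma~\ref{pot}}\label{a_real}
Choose a smooth compactly supported $\tilde f\ge0$ with $\int\tilde f<1$ and $\tilde f>f$ on $\mathcal K$. Choose a smooth probability density $\varrho$ on $\R^M$, supported so close to $0$ that $\tilde f(y-s)\ge f(y)$ for $y\in\mathcal K$ and $s$ in its support. For $0<\delta<1$ let $\varrho_\delta$ be a smooth probability density supported in $\{|t|\le\delta\}$. Let $u_\delta$ satisfy \eqref{yau} for $\mu(y+\ii t)=\tilde f(y)\varrho_\delta(t)$, normalized to have maximum $0$ on the closed unit ball. Put
\begin{align}
v_\delta(z):=\int u_\delta(z-s)\varrho(s)\dd s.
\end{align}
The function $\det^{1/M}$ is concave on positive Hermitian matrices. Apply this first to the average defining $v_\delta$, and then to the average of $\cH v_\delta$ and its complex conjugate. Since $4\re\cH v_\delta=D_y^2v_\delta+D_t^2v_\delta$, this matrix is positive definite everywhere and
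\begin{align}
\det(D_y^2v_\delta+D_t^2v_\delta)(y+\ii t)\ge(2\pi)^M\Lambda f(y)\varrho_\delta(t),\quad y\in\mathcal K.\label{realMA}
\end{align}

\emph{Bounds independent of $\delta$.} Put $\beta:=\sum_\tau\beta_\tau$. For any $z'\in\C^M$, the maximum principle on complex lines through $z'$ gives
\begin{align}
u_\delta(z)\le\max_{|z''-z'|\le1}u_\delta(z'')+\beta\log^+|z-z'|.\label{growth}
\end{align}
In particular $u_\delta\le\beta\log^+|z|$. The same argument, one block at a time, gives $u_\delta\le\sum_\tau\beta_\tau\log^+|z_\tau|+C$.

Fix $R>0$ and take $z'=\ii(R+2)(1,\dots,1)$. By \eqref{growth} and the normalization, some $z''$ with $|z''-z'|\le1$ has $u_\delta(z'')\ge-C_R$. Let $|t|\le R$. A continuous subharmonic function of logarithmic growth on a closed half-plane is at most the Poisson integral of its boundary values. Apply this in each coordinate, on the half-planes ${\rm Im}\,z_r\ge t_r$. The product of the Poisson kernels at $z''$ is comparable to $\prod_r(1+y_r^2)^{-1}$, with constants depending only on $R$ and $M$. Together with the upper bound on $u_\delta$, this gives
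\begin{align}
\int|u_\delta(y+\ii t)|\prod_r(1+y_r^2)^{-1}\dd y\le C_R,\quad|t|\le R.
\end{align}
Thus $v_\delta$ and each of its $y$-derivatives are locally bounded, uniformly in $\delta$. Since $D_t^2v_\delta\succeq-D_y^2v_\delta$, the $v_\delta$ are locally uniformly semiconvex in $t$, and hence locally uniformly Lipschitz. Along a sequence $\delta\to0$ they converge locally uniformly to a potential $v$, which is smooth in $y$ with the same bounds.

\emph{The volume of $L(y)$.} Choose $C$ such that $D_y^2v_\delta\preceq2C\mb I$ for all $\delta$, $y\in\mathcal K$ and $|t|\le1$. Fix $y\in\mathcal K$. The function $\Phi_\delta(t):=v_\delta(y+\ii t)+C|t|^2$ has Hessian at least $D_y^2v_\delta+D_t^2v_\delta\succ0$ on the unit ball. Its gradient is injective there, and by \eqref{realMA} it maps $\{|t|\le\delta\}$ onto a set of volume at least $(2\pi)^M\Lambda f(y)$.

These sets are uniformly bounded. Each of their limit points is a subgradient at $0$ of $\lim_\delta\Phi_\delta$, that is, a point of $L(y)$. They therefore eventually lie in any given neighbourhood of $L(y)$, and $|L(y)|\ge(2\pi)^M\Lambda f(y)$.\qed

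\end{document}
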